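# The size of reduced bases for parameterised Matérn random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models in uncertainty quantification require the Karhunen–Loève (KL) expansion of a Gaussian random field for many values of its hyperparameters. Reduced basis sampling computes all these expansions in one subspace, whose dimension governs the cost. We determine this dimension for Matérn fields with uncertain correlation length, smoothness and variance. On every bounded Lipschitz domain in $\mathbb R^d$, one space of dimension $n+O(n^{1-1/d}\log^4 n)$ contains the first $n$ KL eigenfunctions of the whole family, up to any prescribed power of $1/n$. No spectral gap is assumed, and the correlation length may be as short as $n^{-1/d}$. On polyhedra in dimension $d\ge2$ we find the exact overhead of the proper orthogonal decomposition. It is an explicit multiple of $n^{1-1/d}\log n$, proportional to the surface area, and the hyperparameters enter only through an averaged reflection coefficient. In particular, the upper bound is optimal apart from the power of the logarithm. As an application we obtain an a priori Wasserstein bound for reduced basis sampling.

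## 1. Introduction

Spatially varying coefficients of partial differential equations are often modelled by Gaussian random fields with Matérn covariance. The correlation length and the smoothness are rarely known, so hierarchical models treat them as random. Each new value changes the covariance operator, and a sampler based on the KL expansion then faces a new dense eigenproblem.

Several remedies rely on a basis that does not depend on the hyperparameters. The works [14, 19] use the eigenfunctions of a reference covariance. Periodisation [1] gives a Fourier basis on a larger domain. A cross approximation with a posteriori certificates is developed in [9]. Latz, Eisenberger and Ullmann [13] compute the first $n$ KL eigenfunctions at a few hyperparameters and compress them by a proper orthogonal decomposition (POD). All further eigenproblems are solved in the resulting space, of dimension $N_{\rm RB}$.

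**Example 1.1.** The experiments in [13, §5] use the exponential covariance on the unit square with $n=100$. For correlation lengths $0.5$ and $1.4$, about $128$ basis vectors give relative eigenvalue errors of order $10^{-6}$. For correlation lengths in $[0.3,\sqrt2]$, the POD threshold $10^{-10}$ retains only $191$ vectors.

Thus a continuum of $n$-dimensional eigenspaces fits into a space that is not much larger than one of them. This is not explained in [13], where the error analysis is left open and only limited savings are expected for varying smoothness. General a priori results for parameterised eigenproblems [6, 7, 17] do not explain it either. They use analytic dependence of an isolated eigenvalue cluster on the parameter, and so lead to a *multiple* of the cluster size that depends on the spectral gap. For the first $n$ KL eigenvalues no such gap is available.

We show that the overhead is additive and is a boundary effect. The entire Matérn family, with smoothness in any compact interval, has a reduced basis of accuracy $\varepsilon$ and dimension
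$$n+O\big(n^{1-1/d}\log^4(n/\varepsilon)\big),$$
provided $\log(n/\varepsilon)\le n^{1/d}$. On a polyhedron $D$, the POD with fixed threshold $\varepsilon$ retains
$$N_{\rm RB}=n+\frac{|\partial D|}{\pi^2}\Big(\frac{k}{2\pi}\Big)^{d-1}\log k\;\big(\Lambda+o(1)\big)$$
vectors. Here $k\asymp n^{1/d}$ is the wave number of the $n$-th mode, and $\Lambda$ is an explicit integral.

The reason is that the leading eigenspaces of all isotropic Matérn operators fill the same region of phase space. They differ mainly in the phase with which waves are reflected at $\partial D$.

The second formula is related to the Landau–Widom law for time–frequency limiting [12], to its higher-dimensional version [18], and to the bounds in [10]. Its closest analogues are the logarithmic spectral densities of Pushnitski [15] and of Frank and Pushnitski [5]. Those concern regularised spectral projections of a fixed pair of operators in scattering theory. Here we treat arbitrary averages of sharp, finite-rank projections of nonlocal operators on a bounded domain.

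We borrow several ideas from spectral theory. Pointwise estimates in terms of the distance to the boundary go back to Seeley [16]. Half-space comparison for nonlocal operators is used in [4]. The half-line eigenfunctions and their phases are obtained by the Wiener–Hopf construction of Kwaśnicki [11]. The passage from moments to eigenvalue counts is as in [12, 15].

In §2 we fix the setting and state the two theorems. In §3 we compare KL projections with a Fourier projection. The theorems are proved in §4 and §5, and §6 gives consequences for sampling. Auxiliary proofs are collected in Appendix A.

## 2. Mathematical framework and main results

### 2.1. Parameterised Matérn fields

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain. For $\tau=(\nu,\ell,\sigma)$, let $\mathcal C(\tau)$ be the integral operator on $L^2(D)$ with kernel
$$\sigma^2\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{\sqrt{2\nu}\,|x-x'|}{\ell}\Big)^{\nu}K_\nu\Big(\frac{\sqrt{2\nu}\,|x-x'|}{\ell}\Big).$$
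Its spectral density is a positive multiple of $(2\nu/\ell^2+|\xi|^2)^{-\nu-d/2}$. We denote its eigenpairs by $(\lambda_i(\tau),\psi_i(\tau))$, in decreasing order of the eigenvalues. Let $P_n(\tau)$ be the orthogonal projection onto the first $n$ eigenfunctions. Ties may be resolved in any measurable way.

**Assumption 2.1.** Numbers $0<\underline\nu\le\overline\nu$ and $0<\ell_0\le\overline\ell$ are fixed. For an expansion with $n$ terms, the hyperparameters lie in
$$R_n=\{(\nu,\ell,\sigma):\ \underline\nu\le\nu\le\overline\nu,\ \ \ell_0n^{-1/d}\le\ell\le\overline\ell,\ \ \sigma>0\}.$$

The lower bound on $\ell$ is natural. We have $\lambda_1\le C\sigma^2\ell^d$ and $\operatorname{tr}\mathcal C=\sigma^2|D|$. Hence $n$ terms can capture a fixed fraction of the variance only if $\ell\ge cn^{-1/d}$.

Constants $c,C>0$ depend only on $D$ and the four fixed numbers, unless indicated otherwise. With $\mathbb B^d$ the unit ball, we put
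$$k=2\pi\Big(\frac{n}{|\mathbb B^d||D|}\Big)^{1/d},\qquad s=\nu+\frac d2,\qquad \kappa=\frac{\sqrt{2\nu}}{k\ell}.\tag{2.1}$$

**Definition 2.2.** For a probability measure $\mu$ on $R_n$, the *POD operator* is $S_\mu=\int P_n(\tau)\,\mu(d\tau)$. The number of its eigenvalues larger than $\varepsilon$ is denoted by $N_{\rm RB}(\mu,\varepsilon)$.

If $\mu$ is the empirical measure of $N_{\rm snap}$ snapshots, this is the basis size in [13, §3.2.1] for the threshold $N_{\rm snap}\varepsilon$, before spatial discretisation. One may also take for $\mu$ the hyperprior itself.

Let $P_V$ be the orthogonal projection onto a subspace $V$. The min–max principle gives
$$\sup_{\tau\in R_n}\|(1-P_V)P_n(\tau)\|\le\sqrt\varepsilon\quad\Longrightarrow\quad \dim V\ge N_{\rm RB}(\mu,\varepsilon).\tag{2.2}$$
So a lower bound for the POD applies to every construction of a reduced basis.

### 2.2. The size of the reduced basis

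**Theorem 2.3.** Let $n\ge2$, $0<\varepsilon\le1/2$ and $L=\log(n/\varepsilon)$. There is a space $V$, spanned by eigenfunctions of operators $\mathcal C(\tau)$ with $\tau\in R_n$, such that
$$\dim V\le n+C\,(n^{1/d}+L)^{d-1}L^4,\qquad \sup_{\tau\in R_n}\|(1-P_V)P_n(\tau)\|_{\rm HS}\le\varepsilon.$$
The same dimension bound holds for $N_{\rm RB}(\mu,\varepsilon)$, for every $\mu$.

For $0<\beta<1$ define the *boundary phase*
$$\vartheta(s,\beta)=\frac1\pi\int_0^\infty\log\left(\frac{s\beta(u^2-1)}{1-(1+\beta(u^2-1))^{-s}}\right)\frac{du}{u^2-1}.\tag{2.3}$$
For $\eta\in\mathbb B^{d-1}\setminus\{0\}$, and with $s,\kappa$ as in (2.1), let
$$\rho(\eta)=\left|\int\exp\Big(2i\,\vartheta\Big(s,\frac{1-|\eta|^2}{1+\kappa^2}\Big)\Big)\mu(d\tau)\right|.$$
Writing $\operatorname{arcosh}_+x=\operatorname{arcosh}\max(x,1)$, we set
$$\Lambda(\mu,\varepsilon)=\int_{\mathbb B^{d-1}}\operatorname{arcosh}_+\sqrt{\frac{1-\rho(\eta)^2}{4\varepsilon(1-\varepsilon)}}\;d\eta.$$
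By a *polyhedron* we mean a bounded Lipschitz domain whose boundary lies in finitely many hyperplanes.

**Theorem 2.4.** Let $D$ be a polyhedron, $d\ge2$ and $0<\varepsilon<1/2$. As $n\to\infty$, uniformly over all probability measures $\mu$ on $R_n$,
$$N_{\rm RB}(\mu,\varepsilon)=n+\frac{|\partial D|}{\pi^2}\Big(\frac k{2\pi}\Big)^{d-1}\log k\;\big(\Lambda(\mu,\varepsilon)+o(1)\big).$$

Positivity of $\Lambda$ is discussed in §6.2.

## 3. Localisation of Karhunen–Loève projections

### 3.1. Rescaling

In §3 and §4 we allow any real $k\ge2$ and assume $c/k\le\kappa\le C$. Let $\operatorname{Op}(f)$ denote the Fourier multiplier with symbol $f$. After dilation to $\Omega=kD$, the operator $\mathcal C(\tau)$ is a positive multiple of
$$A=1_\Omega\operatorname{Op}(a)1_\Omega,\qquad a(\xi)=\Big(\frac{\kappa^2+1}{\kappa^2+|\xi|^2}\Big)^{s}.$$
Note that $a=1$ on the unit sphere, $a\le C|\xi|^{-2s}$ and $\|a\|_\infty\le Ck^C$.

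Functions on $\Omega$ are extended by zero. We fix an integer $m\ge\overline\nu+d/2$ and put
$$P=1_{(1,\infty)}(A),\qquad \Pi=\operatorname{Op}(1_{\mathbb B^d}),\qquad T=1_\Omega\Pi1_\Omega,\qquad \mathcal E=k^{d-1}\log k.$$
Then $\operatorname{tr}T=|\mathbb B^d||D|(k/2\pi)^d$, which equals $n$ for the choice (2.1). For an integral operator $B$ we write $B\delta_x$ for the column $B(\cdot,x)$ of its kernel, so that $\|B\|_{\rm HS}^2=\int\|B\delta_x\|^2dx$.

Let $r(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_t=\{x\in\Omega:r(x)\le t\}$. Since $D$ is Lipschitz, $\Omega_t$ meets at most $C(1+k/t)^{d-1}$ cubes of a grid with side $t$. In particular, $\int_\Omega(1+r(x))^{-1}dx\le C\mathcal E$.

### 3.2. Comparison with the Fourier projection

The first lemma is a form of the semigroup solution of Sylvester's equation, cf. [2].

**Lemma 3.1.** Let $v\in C^1([0,\infty);L^2(\Omega))$ tend to zero at infinity. Then
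$$\|Pv(0)\|\le\int_0^\infty\|v'-(A-1)v\|\,dt,\qquad \|(1-P)v(0)\|\le\int_0^\infty\|v'+(A-1)v\|\,dt.$$

**Proof.** The operators $e^{-t(A-1)}P$ and $e^{t(A-1)}(1-P)$ are contractions on $L^2(\Omega)$. Apply them to $v(t)$, differentiate in $t$, and integrate. ∎

**Lemma 3.2.** The functions in $\operatorname{ran}P$ are continuous in $\Omega$, and $\|P\delta_x\|\le C$ for all $x\in\Omega$.

**Proof.** See Appendix A. ∎

**Proposition 3.3.** Let $x\in\Omega$ and $r=r(x)\ge1$. For a symbol $f$ put
$$\operatorname{err}(f)=\|(P-\Pi)\operatorname{Op}(f)\delta_x\|+\|\Pi\operatorname{Op}(f)\delta_x\|_{L^2(|\cdot-x|\ge r)}.$$

(a) We have $\operatorname{err}(1)\le Cr^{-1/2}$.

(b) Let $d\ge2$. Let $f:\mathbb R^d\to[0,1]$ be smooth and constant outside a compact set. Suppose that $\operatorname{supp}f\cap\{||\xi|-1|\le y\}$ has measure at most $\delta y$ for all $y\le1/4$. Then $\operatorname{err}(f)\le C(\delta/r)^{1/2}+C_f/r$.

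**Proof.** Take a smooth radial partition of unity on $\{|\xi|\ne0,1\}$ that is dyadic in the distance to $\{|\xi|\in\{0,1\}\}$. Each member $\phi$ is supported in an annulus on one side of the unit sphere. There this distance is comparable to some $y\in2^{\mathbb Z}$, and $|\partial^\alpha\phi|\le C_\alpha y^{-|\alpha|}$. On the annulus, $|\xi|\asymp\varrho$ and $|a-1|\asymp\gamma$, with two possibilities:

- (I) near the sphere, $\varrho=1$, $\gamma=y$ and $|\operatorname{supp}\phi|\le Cy$;
- (II) near zero or infinity, $\varrho=y$, $\gamma=1+a|_{|\xi|=y}$ and $|\operatorname{supp}\phi|\le Cy^d$.

In both cases $|\partial^\alpha(a-1)|\le C_\alpha\gamma y^{-|\alpha|}$ on the annulus. We claim that
$$\operatorname{err}(\phi)\le C|\operatorname{supp}\phi|^{1/2}(yr)^{-d}\qquad\text{if }y\ge1/r.\tag{3.1}$$

Let $\chi$ be a smooth cutoff at scale $r$, supported in $\{|\cdot-x|<r\}$ and equal to one on $\{|\cdot-x|\le r/2\}$. Define
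$$g(t)=\operatorname{Op}\big(|\xi|^{-2m}e^{-t|a-1|}\phi\big)\delta_x,\quad h=(1-\chi)g,\quad v=(-\Delta)^m(\chi g),\quad w=(-\Delta)^mh.$$
Then $v$ is supported in $\Omega$, and $v(0)+w(0)=\operatorname{Op}(\phi)\delta_x$. The sum $u=v+w$ solves $u'=\pm\operatorname{Op}(a-1)u$, with the upper sign if $\phi$ lives outside the unit ball. Hence
$$v'\mp(A-1)v=-1_\Omega\big(w'\mp\operatorname{Op}(a-1)w\big).\tag{3.2}$$

Put $H(t)=e^{-c\gamma t}|\operatorname{supp}\phi|^{1/2}(yr)^{-d}$. Differentiating the symbol $d$ times and using Plancherel's theorem gives
$$\|\partial^\alpha g\|_{L^2(|\cdot-x|\ge r/2)}\le C\varrho^{|\alpha|-2m}H,\qquad|\alpha|\le2m.$$
The same bound holds with an extra factor $\gamma$ for $g'$ and, in case (I), for $(\Delta+1)g$. Since $1/r\le y\le C\varrho$, Leibniz's rule yields
$$\|h\|\le C\varrho^{-2m}H,\qquad\|w\|\le CH,\qquad\|w'\|\le C\gamma H.$$
In case (I) it also yields $\|(\Delta+1)h\|_{H^{2m-2}}\le C\gamma H$.

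On all of $\mathbb R^d$ we have
$$|a-1||\xi|^{2m}\le C\big||\xi|^2-1\big|(1+|\xi|)^{2m-2}.$$
In case (II) we also have $|a-1||\xi|^{2m}\le\gamma(y^{2m}+|\xi|^{2m})$, because $a$ decreases and $a|\xi|^{2m}$ increases with $|\xi|$. So $\|\operatorname{Op}(a-1)w\|\le C\gamma H$ in both cases. Now (3.1) follows from (3.2), Lemma 3.1 and the bound on $w(0)$.

Summing (3.1) over $y\ge1/r$ gives $Cr^{-1/2}$ from case (I) and $Cr^{-d/2}$ from case (II). The summation at infinity is justified by the continuity in Lemma 3.2. The remaining members of the partition add up to a bounded symbol supported in a set of measure at most $C/r$. By Plancherel's theorem it contributes at most $Cr^{-1/2}$. This proves (a).

For (b), apply the same argument to $f\phi$. In case (I), if $y$ is small enough in terms of $f$, the derivative bounds used above hold with constants independent of $f$, and $|\operatorname{supp}f\phi|\le C\delta y$. These pieces, including those with $y<1/r$, contribute at most $C(\delta/r)^{1/2}$. All others contribute at most $C_fr^{-d/2}$. ∎

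**Corollary 3.4.** The operator $Y=P-\Pi1_\Omega$ satisfies
$$\|Y\delta_x\|^2\le\frac C{1+r(x)}\quad(x\in\Omega),\qquad \operatorname{tr}P-\operatorname{tr}T=\langle Y,(1-2\Pi)Y\rangle_{\rm HS}.\tag{3.3}$$
Each of $\|Y\|_{\rm HS}^2$, $|\operatorname{tr}P-\operatorname{tr}T|$ and $\operatorname{tr}(T-T^2)$ is at most $C\mathcal E$.

**Proof.** The pointwise bound combines Lemma 3.2 and Proposition 3.3(a). Since $(1-\Pi)Y=(1-\Pi)P$ and $\Pi Y=-\Pi(1_\Omega-P)$,
$$\|(1-\Pi)Y\|_{\rm HS}^2=\operatorname{tr}P-\operatorname{tr}P\Pi P,\qquad\|\Pi Y\|_{\rm HS}^2=\operatorname{tr}T-\operatorname{tr}P\Pi P.$$
Subtracting gives the identity. Finally, $\operatorname{tr}(T-T^2)=\|(1-1_\Omega)Y\|_{\rm HS}^2$. ∎

## 4. A reduced basis for the whole Matérn family

### 4.1. Basic idea

The eigenfunctions of $T$ with eigenvalue above $1/2$ form the bulk of the basis. We show that, for all relevant KL eigenfunctions $\psi$, the remainder $(1-T)\psi$ is close to one space whose dimension is of boundary order.

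Let $L\ge\max(d+1,\log k)$ be an integer. A quantity is *negligible* if it is at most $C(kL)^Ce^{-L}$. We write $u\simeq v$ if $\|u-v\|$ is negligible.

Let $y_*$ be the largest power of two not exceeding $\min(1,L/k)$, and let $y$ range over $1,1/2,\dots,y_*$. Choose $\varphi_y:\mathbb R^d\to[0,1]$ such that
$$\varphi_y=0\ \text{ for }|\xi|\le1+y,\qquad\varphi_y=1\ \text{ for }|\xi|\ge1+2y,\qquad|\partial^\alpha\varphi_y|\le(CL/y)^{|\alpha|}\ \text{ for }|\alpha|\le L.$$
These are the classical Ehrenpreis cutoffs, obtained by convolving an indicator function $L$ times with a mollifier of radius $y/(2L)$. Put $t_y=C_0L/y$, where $C_0\ge\operatorname{diam}D$ is a sufficiently large constant. Then $\Omega_{t_{y_*}}=\Omega$.

**Lemma 4.1.** Let $\lambda\ge1$. If $y<1$, let $b=(\varphi_y-\varphi_{2y})/(\lambda-a)$. If $y=1$, let $b$ be one of
$$\frac{\varphi_1}{\lambda-a},\qquad\frac{\varphi_1a}{\lambda(\lambda-a)},\qquad\frac{\varphi_1a}\lambda.$$
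Then $\|1_E\operatorname{Op}(b)1_F\|$ is negligible whenever $\operatorname{dist}(E,F)\ge t_y$.

**Lemma 4.2.** For each $y$ there is a space $W_y\subset L^2(\Omega)$ of dimension at most $C(k+L)^{d-1}L$ with the following property. If $\|u\|\le1$ and $\hat u$ is supported in $\{||\xi|-1|\le4y\}$, then the distance from $1_{\Omega_{2t_y}}u$ to $W_y$ is negligible.

Both lemmas are proved in Appendix A.

### 4.2. Proof of Theorem 2.3

Let $A\psi=\lambda\psi$ with $\lambda>1$ and $\|\psi\|=1$. The function $g=\operatorname{Op}(\lambda-a)\psi$ vanishes in $\Omega$, and $\|g\|\le Ck^C$. We decompose
$$(1-T)\psi=1_\Omega\operatorname{Op}(1_{|\xi|\ge1}-\varphi_{y_*})\psi+\sum_{y_*\le y<1}1_\Omega\operatorname{Op}(\varphi_y-\varphi_{2y})\psi+1_\Omega\operatorname{Op}(\varphi_1)\psi.\tag{4.1}$$

*Frequencies near the sphere.* The first term has negligible distance to $W_{y_*}$. The term with index $y$ equals $1_\Omega\operatorname{Op}(b)g$, with $b$ as in Lemma 4.1. It is therefore negligible outside $\Omega_{t_y}$, and so has negligible distance to $W_y$.

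*High frequencies.* Put $E=\Omega_{t_1}$ and $F=\Omega_{2t_1}$. In the same way,
$$1_\Omega\operatorname{Op}(\varphi_1)\psi\simeq1_E\psi-1_E\operatorname{Op}(1-\varphi_1)\psi.$$
The last term has negligible distance to $1_EW_1$. It remains to approximate $1_E\psi$. This function has limited regularity at the boundary, so we express its rough part through its band-limited part by a Schur complement. Let
$$B=1_\Omega\operatorname{Op}(\varphi_1a/\lambda)1_\Omega,\qquad u=\operatorname{Op}\big((1-\varphi_1)a/\lambda\big)\psi,\qquad v=B\psi.$$
Then $\psi=1_\Omega u+v$, $\|u\|\le Ck^C$ and $\|B\|\le1-c$. Lemma 4.1 gives $v\simeq1_Ev$, and then
$$1_Ev=1_EB(u+v)\simeq1_EB1_Fu+1_EB1_Ev.$$
Consequently
$$1_E\psi\simeq\mathcal T\,1_Fu,\qquad\mathcal T=1_E+(1-1_EB1_E)^{-1}1_EB.$$

The operator $\mathcal T$ depends on $\psi$ and $\tau$ only through $(\lambda^{-1},\kappa^2,s)$, which lies in a fixed compact box. The bound $\sup_{|\xi|\ge2}|a/\lambda|\le1-c$ persists, with a smaller $c$, in a fixed complex neighbourhood of this box. There $\mathcal T$ is holomorphic and bounded by $C$.

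Its tensor Chebyshev expansion of degree $CL$ therefore has error at most $e^{-L}$. The expansion has at most $CL^3$ coefficients $\mathcal T_i$, which are fixed operators. Since $1_Fu$ has negligible distance to $W_1$, the function $1_E\psi$ has negligible distance to $\sum_i\mathcal T_iW_1$.

*The space.* There are at most $CL$ values of $y$. So (4.1) has negligible distance to a space $W$, independent of $\psi$ and $\tau$, with $\dim W\le C(k+L)^{d-1}L^4$. Taking real and imaginary parts, we may assume that $W$ is spanned by real functions.

Let $G(p)=1_{p\le1/2}/(1-p)$. Then $\|G(T)\|\le2$ and
$$\psi=1_{(1/2,1]}(T)\psi+G(T)(1-T)\psi.$$
Hence $\psi$ has negligible distance to $V_0=\operatorname{ran}1_{(1/2,1]}(T)+G(T)W$. Since $1_{p>1/2}\le p+2p(1-p)$ on $[0,1]$, Corollary 3.4 gives
$$N:=\dim V_0\le\operatorname{tr}T+C(k+L)^{d-1}L^4.$$

*Choice of $k$ and $L$.* Let $\mathcal F_n$ be the set of normalised eigenfunctions of the operators $\mathcal C(\tau)$, $\tau\in R_n$, with eigenvalue at least $\lambda_n(\tau)$. These sets are compact and increase with $n$. In bounding their widths we may therefore assume that $n$ is large.

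Replace the number $k$ from (2.1) by $k+C_1\log k$. For large $C_1$, Corollary 3.4 gives $\operatorname{rank}P\ge n$ for all $\tau\in R_n$, while $\operatorname{tr}T\le n+C\mathcal E$. Thus, after undoing the dilation, every element of $\mathcal F_n$ has negligible distance to $V_0$.

We now use [3, Theorem 4.1]: if a compact subset of a Hilbert space lies within distance $\epsilon'$ of an $N$-dimensional subspace, then its width with respect to spaces spanned by $N$ of its own elements is at most $(N+1)\epsilon'$. This yields a space $V$ spanned by at most $N$ eigenfunctions, for which $\sup_\tau\|(1-P_V)P_n(\tau)\|_{\rm HS}$ is still negligible. The error is at most $\varepsilon$ for $L=\lceil C_2\log(n/\varepsilon)\rceil$ with $C_2$ large. The claim on $N_{\rm RB}$ follows from (2.2). ∎

## 5. The exact size of the POD basis

From now on $d\ge2$, $D$ is a polyhedron, and $k$ is given by (2.1).

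### 5.1. Reflection at a flat boundary

Write $\xi=(\eta,q)\in\mathbb R^{d-1}\times\mathbb R$, and let $\mathcal G=\{\xi:\eta\ne0,\ q\ne0\}$.

**Lemma 5.1.** For $\xi\in\mathcal G$ there is a function
$$e_\xi(z)=1_{z>0}\big(e^{iqz}+\overline{\zeta(\xi)}\,e^{-iqz}+\mathfrak r_\xi(z)\big)$$
such that $\operatorname{Op}(a(\eta,\cdot))e_\xi=a(\xi)e_\xi$ on $z>0$. Here $\zeta(\eta,-q)=\overline{\zeta(\eta,q)}$, and
$$\zeta(\xi)=-\exp\Big(2i\,\vartheta\Big(s,\frac{q^2}{\kappa^2+|\xi|^2}\Big)\Big)\qquad\text{for }q>0.$$
For every $N$, both $\zeta$ and $(1+z)^N\mathfrak r_\xi\in L^2(\mathbb R_+)$ depend smoothly on $\xi\in\mathcal G$, $s$ and $\kappa\ge0$.

**Proof.** See Appendix A. ∎

A *boundary cutoff* is a smooth radial function $\chi$ with values in $[0,1]$, supported in a ball centred on $\partial D$. We require that $D$ coincide with a half-space in the concentric ball of twice the radius.

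Fix such a $\chi$, on which constants may now depend. Choose coordinates in which the half-space is $\mathbb H=\{x_d>0\}$. Put $\chi_k=\chi(\cdot/k)$, and let $\mathsf R$ be the reflection in $\partial\mathbb H$. On $\Omega\cap\operatorname{supp}\chi_k$ we have $r(x)=x_d$.

For small $\delta>0$ choose $\Theta\in C_c^\infty(\mathcal G;[0,1])$, even in $q$, with $\Theta=1$ where $|\eta|,|q|\ge\delta$ and $3/4\le|\xi|\le3/2$. Our model for $P$ is
$$M=1_{\mathbb H}\big(\Pi+\operatorname{Op}(\zeta\Theta)\Pi\mathsf R\big)1_{\mathbb H},\qquad\|M\|\le2.$$
The tangential Fourier transform decomposes $M$ into operators $M^\eta$ on $L^2(\mathbb R_+)$, with $|\eta|<1$. Two integrations by parts show that their kernels are
$$\frac{\sin q(z-z')}{\pi(z-z')}+\frac{\operatorname{Im}(\alpha e^{iq(z+z')})}{\pi(z+z')}+E(z+z'),\tag{5.1}$$
where $q=\sqrt{1-|\eta|^2}$, $\alpha=(\zeta\Theta)(\eta,q)$ and $|E(z)|\le C_\delta\min(z^{-1},z^{-2})$.

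We write $B\approx B'$ if
$$\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \sup_{\tau,\mu}\ \mathcal E^{-1}\|B-B'\|_{\rm HS}^2=0.$$

**Proposition 5.2.** We have $P\chi_k\approx M\chi_k\approx\chi_kM$.

**Proof.** The symbols $b=1_{\mathbb B^d}$ and $b=\zeta\Theta1_{\mathbb B^d}$ satisfy $\|b(\cdot+h)-b\|^2\le C_\delta|h|$. Hence
$$\|[\operatorname{Op}(b),\chi_k]\|_{\rm HS}^2\le C_\delta\int|h|\,|\hat\chi_k(h)|^2dh\le C_\delta k^{d-1}.$$
As $\chi_k$ commutes with $\mathsf R$, this proves the second relation.

For the first, we integrate $\|(P-M)\delta_x\|^2$ over $\Omega\cap\operatorname{supp}\chi_k$. Write $r=x_d$. The region $r\le1$ contributes $O(k^{d-1})$ by Lemma 3.2. For $r\ge1$, Proposition 3.3(a) and (5.1) bound the integrand by $C/r+C_\delta/r^3$. So the region $r\ge k^{1-\delta}$ contributes at most $C\delta\mathcal E+C_\delta k^{d-1}$. It therefore suffices to prove, with $y=k^{-1+\delta/2}$, that
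$$\|(P-M)\delta_x\|^2\le C\delta/r+C_\delta(r^{-2}+y)\qquad\text{for }1\le r\le k^{1-\delta}.\tag{5.2}$$

Translate so that $x=(0,r)$. For $f$ supported in $\operatorname{supp}\Theta$, define
$$\mathcal Wf(x',z)=(2\pi)^{-d}\int f(\xi)e^{i\eta\cdot x'}e_\xi(z)\,d\xi.$$
Then $\mathcal Wf=1_{\mathbb H}(\check f+\operatorname{Op}(\zeta)\mathsf R\check f)+\mathcal Bf$, where $\mathcal Bf$ is the contribution of $\mathfrak r_\xi$. Lemma 5.1 and Plancherel's theorem give
$$\operatorname{Op}(a)\mathcal Wf=\mathcal W(af)\ \text{ on }\mathbb H,\qquad\big\||\cdot|^N\mathcal Wf\big\|\le C_{\delta,N}\|f\|_{H^N}\quad(N=0,1,\dots).\tag{5.3}$$

Now take $f=\Theta e^{-iqr}$, so that $\check f=\operatorname{Op}(\Theta)\delta_x$. One integration by parts in $q$ gives $\|\mathcal Bf\|+\|\mathcal B(1_{\mathbb B^d}f)\|\le C_\delta/r$. Since $\Theta$ and $\zeta\Theta$ are smooth, the norms of $(1-1_{\mathbb H})\check f$ and $1_{\mathbb H}\operatorname{Op}(\zeta)\mathsf R\check f$ obey the same bound. Therefore
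$$\|\mathcal Wf-\check f\|+\big\|\mathcal W(1_{\mathbb B^d}f)+1_{\mathbb H}\Pi\operatorname{Op}(1-\Theta)\delta_x-M\delta_x\big\|\le C_\delta/r.\tag{5.4}$$
Proposition 3.3(b) applies to $1-\Theta$, with $C\delta$ in place of $\delta$. It gives
$$\|(P-1_{\mathbb H}\Pi)\operatorname{Op}(1-\Theta)\delta_x\|\le C(\delta/r)^{1/2}+C_\delta/r.\tag{5.5}$$
By (5.4) and (5.5), the bound (5.2) follows once we show that
$$\|P\mathcal Wf-\mathcal W(1_{\mathbb B^d}f)\|\le C_\delta y^{1/2}.\tag{5.6}$$

Use smooth radial cutoffs at scale $y$ to write $f=f_++f_0+f_-$. Here $f_\pm$ is supported in $\{\pm(|\xi|-1)\ge y\}$, and $\|f_0\|\le Cy^{1/2}$. Let $u(t)=\mathcal W(e^{-t|a-1|}f_\pm)$ and $v=1_\Omega u$. By (5.3),
$$v'\mp(A-1)v=\mp1_{\Omega\setminus\mathbb H}\operatorname{Op}(a)u\pm1_\Omega\operatorname{Op}(a)1_{\mathbb H\setminus\Omega}u.\tag{5.7}$$

Since $r\le1/y$, (5.3) also gives $\||\cdot|^Nu\|\le C_{\delta,N}y^{-N}e^{-cyt}$. The same holds for $\operatorname{Op}(a)u$. Indeed, $\hat u$ is supported where $|\eta|\ge c_\delta$, and there all derivatives of $a$ are bounded.

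The sets $\Omega$ and $\mathbb H$ agree within distance $ck$ of the origin. So (5.7) and $u-v$ have norm at most $C_{\delta,N}k^{C-\delta N/2}e^{-cyt}$. Taking $N$ large in Lemma 3.1, we obtain
$$\|P\mathcal Wf_+\|+\|(1-P)\mathcal Wf_-\|\le C_\delta/k.$$
Together with the bound on $f_0$, this proves (5.6). ∎

### 5.2. Traces of the model

A subscript $\tau$ shows the dependence on the hyperparameters, and a subscript $\mu$ denotes the $\mu$-average. For $0\le\rho\le1$ and $j=0,1,\dots$, put
$$p_\pm(\rho,t)=\frac12\pm\frac12\sqrt{1-\frac{1-\rho^2}{\cosh^2\pi t}},\qquad J_j(\rho)=\frac1{2\pi}\int_{\mathbb R}\frac{p_+^j+p_-^j}{4\cosh^2\pi t}\,dt.$$

**Lemma 5.3.** Let $\tilde Z=M_\tau-M_\mu$ and $\tilde Y=M_\tau-\Pi1_{\mathbb H}$. For fixed $\delta$ and $j$, and uniformly in $\tau$ and $\mu$,
$$\langle\tilde Z\chi_k,M_\mu^j\tilde Z\chi_k\rangle_{\rm HS}=\frac{\mathcal E\int_{\partial D}\chi^2}{(2\pi)^{d-1}}\int_{\mathbb B^{d-1}}|\alpha_\tau-\alpha_\mu|^2J_j(|\alpha_\mu|)\,d\eta+o(\mathcal E),$$
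$$\langle\tilde Y\chi_k,(1-2\Pi)\tilde Y\chi_k\rangle_{\rm HS}=o(\mathcal E).$$

**Proof.** Fix $\eta$ and consider the columns at $z'=r$ as $r\to\infty$. Unitary dilation by $r$ replaces $q$ in (5.1) by $\omega=qr$. The dilated error operator tends strongly to zero, by Hilbert's inequality and dominated convergence.

Put $U(u,v)=e^{i\omega z}u+e^{-i\omega z}v$. By the Riemann–Lebesgue lemma, $U$ asymptotically preserves inner products of fixed pairs. Let $\mathsf P_\pm$ be the projections of $L^2(\mathbb R)$ onto positive and negative frequencies. The dilated $\Pi^\eta$ maps $U(u,v)$ to $U(\mathsf P_-u,\mathsf P_+v)+o(1)$.

On $L^2(\mathbb R_+)$, let $\mathsf Q$ be the compression of $\mathsf P_-$, and let $\mathsf K$ have the kernel $1/(2\pi(z+z'))$. Integration by parts on test functions shows that $\mathsf Ke^{\pm2i\omega z}\to0$ strongly. Hence the dilated $M_\mu^\eta$ satisfies
$$M_\mu^\eta U-U\mathsf M\to0\ \text{ strongly},\qquad\mathsf M=\begin{pmatrix}\mathsf Q&-i\alpha_\mu\mathsf K\\ i\overline{\alpha_\mu}\,\mathsf K&1-\mathsf Q\end{pmatrix}.$$
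The unitary Mellin transform, with a suitable sign convention, turns $\mathsf Q$ and $\mathsf K$ into multiplication by $\frac12(1+\tanh\pi t)$ and $1/(2\cosh\pi t)$. So $\mathsf M$ becomes a matrix function with eigenvalues $p_\pm(|\alpha_\mu|,t)$.

Let $g(z)=1_{z>0}/(2\pi(1+z))$. Its Mellin transform has squared modulus $1/(8\pi\cosh^2\pi t)$. After dilation, $r^{1/2}\tilde Z^\eta\delta_r$ equals $U(u,\bar u)+o(1)$ with $u=-i(\alpha_\tau-\alpha_\mu)e^{i\omega}g$. Separating the diagonal and off-diagonal entries of $\mathsf M^j$, we obtain
$$r\langle\tilde Z^\eta\delta_r,(M_\mu^\eta)^j\tilde Z^\eta\delta_r\rangle=|\alpha_\tau-\alpha_\mu|^2J_j(|\alpha_\mu|)+\operatorname{Re}(c_1e^{2iqr})+o(1).\tag{5.8}$$

Likewise, $r^{1/2}\tilde Y^\eta\delta_r$ becomes $U(u,\bar u)+o(1)$ with $u(z)=-i\alpha_\tau e^{i\omega}g(z)-ie^{-i\omega}g(-z)$. The quadratic forms of $1-2\mathsf P_\pm$ vanish on real functions. Only the cross terms remain, so
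$$r\langle\tilde Y^\eta\delta_r,(1-2\Pi^\eta)\tilde Y^\eta\delta_r\rangle=\operatorname{Re}(c_2e^{2iqr})+o(1).\tag{5.9}$$

The coefficients $c_1,c_2$ are bounded and independent of $r$, and they vanish unless $q\ge c_\delta$. For $r\ge1$ the remainders are bounded by $C_{\delta,j}$. For each $\eta$ they tend to zero uniformly in $\tau$, $\mu$ and $k$. Indeed, the strong limits were applied only to finitely many fixed functions with bounded scalar coefficients, and the bound on $E$ is uniform.

To obtain the two Hilbert–Schmidt products, multiply (5.8) and (5.9) by $(2\pi)^{1-d}\chi_k(x',r)^2/r$ and integrate over $\eta$, $x'$ and $r$. The region $r\le1$ contributes $O(k^{d-1})$, since the columns are bounded. So do the oscillating terms, after an integration by parts in $r$. The remainders contribute $o(\mathcal E)$ by dominated convergence. Finally,
$$\int_{x_d>1}\frac{\chi_k^2}{x_d}\,dx=\mathcal E\int_{\partial D}\chi^2+O(k^{d-1}).\qquad∎$$

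### 5.3. Proof of Theorem 2.4

*Moments.* Put $Z=P_\tau-P_\mu$. Since each $P_\tau$ is a projection, $\int Z^2d\mu=P_\mu-P_\mu^2$. Thus
$$\operatorname{tr}\big(P_\mu^{j+1}(1-P_\mu)\big)=\int\langle Z,P_\mu^jZ\rangle_{\rm HS}\,\mu(d\tau).$$
By (3.3), the columns of $Y$ and of $Z=Y_\tau-Y_\mu$ have squared norm at most $C/(1+r(x))$.

Given $\gamma>0$, choose finitely many boundary cutoffs $\chi^{(i)}$ with disjoint supports such that $\int_{\partial D}(1-\sum_i(\chi^{(i)})^2)\le\gamma$. Since $\int_\Omega(1+r)^{-1}dx=(|\partial D|+o(1))\mathcal E$, the columns weighted by $1-\sum_i(\chi_k^{(i)})^2$ contribute at most $(C\gamma+o(1))\mathcal E$ to $\langle Z,P_\mu^jZ\rangle_{\rm HS}$ and to $\langle Y,(1-2\Pi)Y\rangle_{\rm HS}$. This $C$ is independent of the cutoffs.

For each cutoff, Proposition 5.2 gives $Y\chi_k\approx\tilde Y\chi_k$ and $Z\chi_k\approx\tilde Z\chi_k$. If $B$ is a polynomial in $M_\tau$ and $M_\mu$, it also gives
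$$P_\mu B\chi_k\approx P_\mu\chi_kB\approx M_\mu\chi_kB\approx M_\mu B\chi_k.$$
By induction, $P_\mu^jZ\chi_k\approx M_\mu^j\tilde Z\chi_k$.

Outside a set of $\eta$ of measure $O(\delta)$ we have $|\alpha_\mu|=\rho(\eta)$ and $\int|\alpha_\tau-\alpha_\mu|^2d\mu=1-\rho(\eta)^2$. Moreover,
$$p_\pm(1-p_\pm)=\frac{1-\rho^2}{4\cosh^2\pi t}.\tag{5.10}$$
Apply Lemma 5.3, and let $k\to\infty$, $\delta\to0$ and $\gamma\to0$ in this order. By (3.3) we find $\operatorname{tr}P_\tau=n+o(\mathcal E)$, uniformly in $\tau$. For every polynomial $f$ with $f(0)=f(1)=0$ we find, uniformly in $\mu$,
$$\operatorname{tr}f(P_\mu)=\frac{|\partial D|\,\mathcal E}{(2\pi)^d}\int_{\mathbb B^{d-1}}\int_{\mathbb R}\sum_\pm f\big(p_\pm(\rho(\eta),t)\big)\,dt\,d\eta+o(\mathcal E).\tag{5.11}$$

*Passage to rank $n$.* The projection $P_\tau$ and the dilated $P_n(\tau)$ are nested. Their squared Hilbert–Schmidt distance is therefore $|\operatorname{tr}P_\tau-n|=o(\mathcal E)$. Replacing one by the other changes $Z$ and $P_\mu^jZ$ by $o(\mathcal E^{1/2})$ in Hilbert–Schmidt norm. Hence (5.11) also holds for $S_\mu$.

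*Counting eigenvalues.* Let $f(p)=1_{p>\varepsilon}-p$. Since $\operatorname{tr}S_\mu=n$, we have $\operatorname{tr}f(S_\mu)=N_{\rm RB}(\mu,\varepsilon)-n$. Also $f(p_+)+f(p_-)=1_{p_->\varepsilon}$. By (5.10),
$$|\{t:p_-(\rho,t)>\varepsilon\}|=\frac2\pi\operatorname{arcosh}_+\sqrt{\frac{1-\rho^2}{4\varepsilon(1-\varepsilon)}}.\tag{5.12}$$

The function $f(p)/(p(1-p))$ is continuous on $[0,1]$ apart from a jump at $\varepsilon$. It lies between two polynomials whose difference is at most $C_\varepsilon$ everywhere, and at most $\gamma$ outside $(\varepsilon-\gamma,\varepsilon+\gamma)$. The right side of (5.12) is continuous in $\varepsilon$, uniformly in $\rho$. Letting $\gamma\to0$ therefore extends (5.11) to $f$, uniformly in $\mu$. Inserting (5.12) proves the theorem. ∎

## 6. Reduced basis sampling

### 6.1. Sampling error

Let $(\lambda_i^{\rm RB},\psi_i^{\rm RB})$ be the eigenpairs of $P_V\mathcal C(\tau)P_V$, in decreasing order. The sampler of [13] returns $\sum_{i\le n}(\lambda_i^{\rm RB})^{1/2}\xi_i\psi_i^{\rm RB}$, with independent standard normal $\xi_i$. Denote its covariance by $\mathcal C^{\rm RB}(\tau)$.

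**Corollary 6.1.** Let $V$ be the space from Theorem 2.3. For all $\tau\in R_n$ and $i\le n$,
$$(1-\varepsilon^2)\lambda_i\le\lambda_i^{\rm RB}\le\lambda_i.$$
Moreover, the Wasserstein distance on $L^2(D)$ satisfies
$$W_2\big(\mathrm N(0,\mathcal C(\tau)),\mathrm N(0,\mathcal C^{\rm RB}(\tau))\big)^2\le\sum_{i>n}\lambda_i(\tau)+\varepsilon^2\sigma^2|D|.$$

**Proof.** The eigenvalue bound is a standard argument, cf. [8]. Let $u$ be a unit vector in the span of $\psi_1,\dots,\psi_i$, and put $v=P_Vu$. Then $\|v\|^2\ge1-\varepsilon^2$ and
$$\langle v,\mathcal Cv\rangle\ge\lambda_i\langle v,u\rangle^2=\lambda_i\|v\|^4.$$
The min–max principle gives the first claim.

Let $Q$ project onto the span of $\psi_1^{\rm RB},\dots,\psi_n^{\rm RB}$, and let $\theta\sim\mathrm N(0,\mathcal C)$. Then $Q\theta\sim\mathrm N(0,\mathcal C^{\rm RB})$ and $\mathbb E\|\theta-Q\theta\|^2=\operatorname{tr}\mathcal C-\sum_{i\le n}\lambda_i^{\rm RB}$. ∎

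The sum over $i>n$ is the error of the exact truncated KL expansion, which no $n$-term linear expansion can improve. The additional error can be made smaller than any prescribed power of $1/n$ with reduced eigenproblems of size $(1+o(1))n$.

### 6.2. Which hyperparameters enlarge the basis

**Corollary 6.2.** In the setting of Theorem 2.4, the following hold.

(a) Let $\mu$ be independent of $n$. Then $\Lambda(\mu,\varepsilon)$ converges as $n\to\infty$ to a limit $\Lambda_\infty(\varepsilon)$ that depends only on the law of $\nu$. If $\nu$ is deterministic, then $\Lambda_\infty=0$. Otherwise
$$\Lambda_\infty(\varepsilon)\sim\tfrac12|\mathbb B^{d-1}|\log(1/\varepsilon)\qquad(\varepsilon\to0).\tag{6.1}$$

(b) Let $\nu$ be deterministic, and let $n^{1/d}\ell$ have a fixed non-degenerate law with compact support in $[\ell_0,\infty)$. Then $\Lambda$ is independent of $n$ and satisfies (6.1).

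**Proof.** In (a), $\kappa\to0$ uniformly. This gives the limit, and $\rho\to1$ if $\nu$ is deterministic. In (b), the law of $\kappa$ is independent of $n$. To prove (6.1), rewrite (2.3) as
$$\vartheta(s,\beta)=-\frac1\pi\int_0^\infty\log\Big(\int_0^1\big(1+v\beta(u^2-1)\big)^{-s-1}dv\Big)\frac{du}{u^2-1}.$$
Considering $u<1$ and $u>1$ separately, we see that $\vartheta$ is strictly increasing in $s$ and in $\beta$, and tends to zero as $\beta\to0$. It is analytic in $\beta\in(0,1)$. Indeed, a small complex increment $h$ of $\beta$ multiplies the inner integral by $1+O(|h|\min(1,|u^2-1|))$.

Take two pairs $(s,\kappa)$ that differ in exactly one entry. The difference of their phases is an analytic function of $1-|\eta|^2\in(0,1)$. It is nonzero and tends to zero at the left endpoint, so it is not constant. It therefore lies in $\pi\mathbb Z$ only for a null set of $\eta$. By Fubini's theorem,
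$$1-\rho(\eta)^2=2\iint\sin^2(\vartheta_\tau-\vartheta_{\tau'})\,\mu(d\tau)\mu(d\tau')>0$$
for almost every $\eta$, where $\kappa=0$ in case (a). The integrand of $\Lambda$ is at most $\frac12\log(1/\varepsilon)$, and is asymptotic to this bound whenever $\rho(\eta)<1$. Dominated convergence gives (6.1). ∎

Combining (b) with (2.2) shows that, on a polyhedron and for small fixed $\varepsilon$, every space with the accuracy in Theorem 2.3 has dimension at least $n+c\,n^{1-1/d}\log n$ for large $n$.

**Remark 6.3.** Isotropy is essential. Replace $|x-x'|$ in the kernel by $|G_i(x-x')|$, for $i=1,2$, where $\det G_i=1$ and the ellipsoids $E_i=G_i^{\mathsf T}\mathbb B^d$ differ. Let $P^{(i)}$ be the corresponding rank-$n$ projections. Corollary 3.4 on the domains $G_iD$ gives
$$\|P^{(1)}-P^{(2)}\|_{\rm HS}^2=n\,|E_1\triangle E_2|/|\mathbb B^d|+o(n).$$
If $\|(1-P_V)P^{(i)}\|_{\rm HS}\le1$ for both $i$, then $\|P_V-P^{(i)}\|_{\rm HS}^2\le\dim V-n+2$. Hence $\dim V\ge(1+c')n$ for large $n$, with $c'>0$ depending on $G_1$ and $G_2$.

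## 7. Conclusions

Uncertainty in the correlation length and smoothness of a Matérn field enlarges its KL basis only by a term of boundary order. For the POD on polyhedra we computed this term, and we derived a gap-free error bound for reduced basis sampling.

The results concern the continuous operators and the $L^2$ norm. They do not cover spatial discretisation, linearisation of the kernel, or the regularity of sample paths. Theorem 2.3 shows that suitable snapshots exist, but does not certify a particular choice. Two questions remain open: whether Theorem 2.4 holds for curved boundaries, and which power of $\log n$, between one and four, is needed for uniform accuracy over $R_n$.

## Appendix A. Proofs of auxiliary results

**Proof of Lemma 3.2.** Let $u\in\operatorname{ran}P$ with $\|u\|=1$. The function $U=\operatorname{Op}(a)A^{-1}u$ is continuous and equals $u$ on $\Omega$. Moreover,
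$$\|\operatorname{Op}(a^{-1/2})U\|^2=\langle u,A^{-1}u\rangle\le1.$$
The integrals $\int_{|\xi|>1}a$ and $\int_{|\xi|<1}|\xi|^{2m}a$ are at most $C$. By the Cauchy–Schwarz inequality, $\|(1-\Pi)U\|_\infty+\|\nabla^m\Pi U\|_\infty\le C$.

On the unit ball about $x$, the function $U$ thus differs by at most $C$ from a polynomial of degree less than $m$. Since $D$ is Lipschitz, this ball contains a ball of radius $c$ inside $\Omega$. There the polynomial has $L^2$ norm at most $C$. Equivalence of norms on polynomials gives $|u(x)|\le C$. Taking the supremum over $u$ proves the lemma. ∎

**Proof of Lemma 4.1.** Let $|\xi|\ge1+y$, and perturb one coordinate of $\xi$ by $h\in\mathbb C$ with $|h|\le(|\xi|-1)/6$. This changes $\sum_j\xi_j^2$ by at most $3|\xi||h|\le(|\xi|^2-1)/2$. So $a$ is holomorphic in $h$ on this disc, and $|a|\le1-cy$ there.

Each $b$ is therefore a cutoff times a function that is holomorphic and bounded by $C/y$ on these discs. Cauchy's estimates and Leibniz's rule give $\|\partial_j^Lb\|_{L^1}\le Ck(CL/y)^L$. Away from the origin, the kernel of $\operatorname{Op}(b)$ thus satisfies
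$$|\check b(z)|\le Ck\Big(\frac{CL}{y|z|}\Big)^L.$$
For large $C_0$, its integral over $|z|\ge t_y$ is negligible. Young's inequality completes the proof. ∎

**Proof of Lemma 4.2.** Put $t=2t_y$, so that $t\le C(k+L)$. Cover $\Omega_t$ by at most $C(1+k/t)^{d-1}$ disjoint cubes of side $t$. For each cube take an Ehrenpreis cutoff $\chi$ that equals one on it and is supported in the concentric cube of side $2t$. Then
$$|\hat\chi(h)|\le(2t)^d\Big(\frac{CL}{t|h|}\Big)^L\le(2t)^d\Big(\frac{Cy}{|h|}\Big)^L.$$

Expand $\chi u$ in a Fourier series on the larger cube. The coefficients are multiples of $\hat\chi*\hat u$, evaluated on $(\pi/t)\mathbb Z^d$. For a large constant $C'$, the frequencies at distance more than $C'y$ from the shell $\{||\xi|-1|\le4y\}$ contribute a negligible amount. At most $Ct^dy$ frequencies remain.

Let $W_y$ be spanned by the corresponding exponentials, restricted to the intersections of the cubes with $\Omega_t$. Then
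$$\dim W_y\le C(1+k/t)^{d-1}t^dy\le C(k+L)^{d-1}L.\qquad∎$$

**Proof of Lemma 5.1.** By complex conjugation we may assume $q>0$. We use the convention $\hat u(t)=\int e^{-itz}u(z)\,dz$. Put
$$b(t)=\frac{a(\eta,t)}{a(\xi)},\qquad F(t)=(1+t^2)\frac{1-b(t)}{t^2-q^2}.$$
The function $F$ is smooth, even and positive. Moreover, $\log F$ lies in every $H^N(\mathbb R)$ and depends smoothly on $(\xi,s,\kappa)$ in that norm. So $\log F=\hat h$, with $h$ real and even and $(1+|z|)^Nh\in L^2$.

For $N\ge1$ these weighted spaces are convolution algebras. Put $h_\pm=1_{\pm z>0}h$. The exponential series gives
$$e^{-\hat h_+}=1+\hat g_+,\qquad e^{\hat h_-}=1+\hat g_-,$$
where $g_\pm$ is real, is supported in $\pm z\ge0$, and depends smoothly on the parameters in the same spaces.

Let $e_0=1_{z>0}(\cos qz+q^{-1}\sin qz)$ and $e=e_0+g_+*e_0$. In the sense of distributions, $(q^2-t^2)\hat e_0=1+it$. Hence
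$$(b-1)\hat e=\frac{1+\hat g_-}{1-it}.$$
The right side is the transform of a function supported in $z\le0$. Thus $e$ satisfies the eigenvalue equation on $z>0$, where
$$e(z)=q^{-1}\operatorname{Im}\Big[(1+iq)e^{iqz}\Big(e^{-\hat h_+(q)}-\int_z^\infty g_+(z')e^{-iqz'}dz'\Big)\Big].$$
This is a positive multiple of $\sin(qz+\vartheta)$, with $\vartheta=\arctan q-\operatorname{Im}\hat h_+(q)$, plus a remainder with the stated decay and smoothness. A suitable multiple of $e$ is the required $e_\xi$.

It remains to identify $\vartheta$. The Hilbert transform formula gives
$$\operatorname{Im}\hat h_+(q)=\frac q\pi\int_0^\infty\log\frac{F(t)}{F(q)}\,\frac{dt}{t^2-q^2}.$$
The factor $1+t^2$ in $F$ contributes exactly $\arctan q$ to this expression. In the remaining integral, substitute $t=qu$ and use $b(qu)=(1+\beta(u^2-1))^{-s}$, where $\beta=q^2/(\kappa^2+|\xi|^2)$. This gives (2.3). ∎

## References

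[1] M. Bachmayr, A. Cohen, G. Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. arXiv:1603.05559.

[2] R. Bhatia, C. Davis, A. McIntosh. Perturbation of spectral subspaces and solution of linear operator equations. *Linear Algebra Appl.* 52/53 (1983).

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43 (2011).

[4] R. L. Frank, L. Geisinger. Refined semiclassical asymptotics for fractional powers of the Laplace operator. arXiv:1105.5181.

[5] R. L. Frank, A. Pushnitski. The spectral density of a product of spectral projections. arXiv:1409.1206.

[6] L. Grubišić, H. Hakula, M. Laaksonen. Stochastic collocation method for computing eigenspaces of parameter-dependent operators. arXiv:1909.11608.

[7] F. Hrobat, Y. Nakatsukasa. Solving a sequence of eigenvalue problems using snapshot and row subsampling. arXiv:2610.19326.

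[8] A. V. Knyazev, J. E. Osborn. New a priori FEM error estimates for eigenvalues. *SIAM J. Numer. Anal.* 43 (2006).

[9] D. Kressner, J. Latz, S. Massei, E. Ullmann. Certified and fast computations with shallow covariance kernels. arXiv:2001.09187.

[10] A. Kulikov, M. D. Larsen. Sharp estimates for eigenvalues of localization operators with applications to area laws. arXiv:2603.23832.

[11] M. Kwaśnicki. Spectral analysis of subordinate Brownian motions in half-line. arXiv:1006.0524.

[12] H. J. Landau, H. Widom. Eigenvalue distribution of time and frequency limiting. *J. Math. Anal. Appl.* 77 (1980).

[13] J. Latz, M. Eisenberger, E. Ullmann. Fast sampling of parameterised Gaussian random fields. arXiv:1804.11157.

[14] N. Polette, O. Le Maître, P. Sochala, A. Gesret. Change of measure for Bayesian field inversion with hierarchical hyperparameters sampling. arXiv:2404.12688.

[15] A. Pushnitski. The spectral density of a difference of spectral projections. arXiv:1409.1728.

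[16] R. Seeley. A sharp asymptotic remainder estimate for the eigenvalues of the Laplacian in a domain of $\mathbb R^3$. *Adv. Math.* 29 (1978).

[17] P. Sirković, D. Kressner. Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems. arXiv:1504.06096.

[18] A. V. Sobolev. Wiener–Hopf operators in higher dimensions: the Widom conjecture for piece-wise smooth domains. arXiv:1312.1835.

[19] I. Sraj, O. P. Le Maître, O. M. Knio, I. Hoteit. Coordinate transformation and polynomial chaos for the Bayesian inference of a Gaussian process with parametrized prior covariance function. arXiv:1501.03323.
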